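\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\title{Non-parametric Formal Synthesis of Unknown Stochastic Systems:\\ A Short Proof of the Closeness Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown stochastic system can be checked against a temporal specification by estimating its transition density with a Gaussian kernel and analyzing the resulting interval Markov decision process (IMDP). Zhang and Soudjani recently bounded the gap between the satisfaction probabilities of the system and of this IMDP by a discretization term plus a statistical term of order $n^{-1/(3+d)}$, for $n$ samples in dimension $d$. This paper gives a short proof of their theorem from McDiarmid's inequality and elementary analysis. We first integrate the estimator over a target cell. A classical Fourier argument then controls all states at once, with no covering. We next compare the system directly with the learned IMDP in a single induction. The resulting bound holds for every sample size. It involves the smaller of the true and the estimated \emph{Lipschitz constant}, so it needs no convergence theory for the latter. Two case studies show what happens at the boundary of the domain.
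\end{abstract}

\section{Introduction}

Controllers for safety-critical systems are expected to come with formal guarantees, even when the dynamics are stochastic and known only through data. A common approach is to partition the state space, learn an interval Markov decision process (IMDP) on the cells, and solve the verification or synthesis problem on this finite model. One must then bound the distance between the computed satisfaction probability and the true one.

Zhang and Soudjani \cite{ZS} carry out this program with non-parametric estimation (NPE) of the transition density. Their main theorem \cite[Theorem~4.3]{ZS}, recalled in \eqref{eq:goal} below, bounds the distance with high probability by the sum of two terms. One is proportional to the cell diameter and to a bound on the \emph{Lipschitz constant} (LC) of the density. The other is $O(n^{-1/(3+d)})$.

The proof in \cite{ZS} estimates the density at a point by moment expansions and Bernstein's inequality (Lemmas~3.3 and~3.4 there). It makes this estimate uniform by two covering arguments, each under an extra Lipschitz hypothesis on the random error (Propositions~C.2 and~C.4). It then compares the optimal adversaries of the learned IMDP and of a model-based IMDP (Lemma~4.1), and imports a discretization theorem to return to the system (Theorem~B.1). A separate analysis of the derivatives of the estimator supplies the bound on the LC.

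The contribution of this paper is a proof that replaces this chain with three observations.
\begin{enumerate}
\item[(i)] \emph{Integrating first removes both coverings.} At bandwidth $h$, the theorem allows a random error of order $(nh^{2d})^{-1/2}$, which is the pointwise error of a density estimate in $2d$ variables. After integration over a target cell, only $d$ variables remain. The simplest \emph{uniform} bound in $d$ variables, obtained from the Fourier transform of the kernel, has exactly the allowed order.
\item[(ii)] \emph{Optimal adversaries need not be compared.} Every feasible distribution of the learned IMDP is close to the true transition distribution. One induction therefore connects this IMDP to the system, with no intermediate model.
\item[(iii)] \emph{The LC estimate need not be accurate.} The triangle inequality behind (ii) can use the regularity of either the true density or the estimated one. So either LC gives a valid bound.
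\end{enumerate}
We use the same estimator, abstraction and confidence level as \cite{ZS}, and obtain the same leading constants. We drop the hypotheses on the random error and on third derivatives, and our bound has no factor $\sqrt{\log n}$. The convergence rate of the LC estimator is a separate result of \cite{ZS}, which we neither use nor reprove.

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes the notation and recalls the statement to be proved. Section~\ref{sec:main} bounds the error of the estimated transition probabilities. Section~\ref{sec:imdp} deduces the closeness guarantee. Section~\ref{sec:cases} examines boundary effects, and Section~\ref{sec:concl} concludes.

\smallskip
\noindent\textbf{Related Work.}
The NPE abstraction was introduced in \cite{ZMSS}, and the only earlier proof of its closeness guarantee that we know is the one in \cite{ZS}. More recent finite-sample guarantees \cite{GL,NMSA} concern different abstractions, built from transition counts and a known Lipschitz bound on the dynamics.

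Our tools are classical. The Fourier argument is due to Parzen \cite{Parzen} for densities, and Bierens \cite{Bierens} used it for regression. Bounded differences were applied to kernel estimators by Devroye \cite{Devroye}, and Lemma~\ref{lem:fourier} is a variant of the standard concentration bound for kernel mean embeddings; see, e.g., \cite{Sri}. Sharper uniform rates for kernel regression follow from empirical process theory or coverings \cite{EM,Hansen}, but the theorem does not require them.

The induction in Lemma~\ref{lem:induction} follows the model-based error analysis of Abate et al.\ \cite{AKLP} and of Soudjani and Abate \cite{SA}. Kernel estimation errors have also been propagated through dynamic programming in reinforcement learning \cite{OS} and in stochastic reachability \cite{TO}. What we add is the reduction (i)--(iii) and the bound \eqref{eq:main} that it yields.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

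Let $\Sigma_{ss}$ be a discrete-time stochastic control system with state space $\mathcal S\subseteq\R^d$ and finite action set $U$. In state $x$ and under action $a$, the next state has an unknown density $f^a(\cdot,x)$, extended by zero outside $\mathcal S$. We write $P_a(A\mid x)=\int_A f^a(y,x)\,dy$. Throughout, $Z$ and $Z'$ are independent standard Gaussian vectors in $\R^d$, independent of the data.

\smallskip
\noindent\textbf{Running Example.}
Let $x(k+1)=f_r(x(k))+a(k)+w(k)$ on $\R^d$, where $f_r$ is smooth and the noise has a Gaussian or Cauchy density $f_w$. Then $f^a(y,x)=f_w(y-f_r(x)-a)$. The task is to reach a box inside $[0,1]^d$ within $T$ steps without leaving $[0,1]^d$.

\subsection{Non-parametric Estimation of Transition Probabilities}

Let $D_X\subseteq\mathcal S$ be a bounded Borel set of positive volume. For each action $a$ we observe $n$ independent pairs $(X_j,Y_j)$, where $X_j$ is uniform on $D_X$ and $Y_j$ has conditional density $f^a(\cdot,X_j)$. Let $K_h(u)=(2\pi h^2)^{-d/2}e^{-|u|^2/(2h^2)}$ with $0<h\le1$. The estimators are
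\begin{equation}\label{eq:est}
\hat f^a(y,x)=\frac{\sum_{j=1}^n K_h(x-X_j)K_h(y-Y_j)}{\sum_{j=1}^n K_h(x-X_j)},
\qquad
\hat P_a(A\mid x)=\int_A\hat f^a(y,x)\,dy .
\end{equation}
Fix a set $D_Y\subseteq\R^d$ and a norm $\|\cdot\|$. The LC is the least $L$ such that
\[
|f^a(y,x)-f^a(y,x')|\le L\|x-x'\|\qquad\text{for all }a\in U,\ x,x'\in D_X,\ y\in D_Y .
\]
The estimated LC $\hat L$ is defined in the same way from $\hat f^a$. For convex $D_X$ and the $\ell^1$ norm, these are the maxima of partial derivatives used in \cite{ZS}. We put $L_*=\min\{L,\hat L\}$.

\subsection{IMDP Abstraction and Policy Synthesis}

Let $Q$ be a partition of $\mathcal S$ into $n_Q$ Borel cells of positive volume. The specification is a bounded-until formula $\psi=\phi_1\,\mathcal U^{\le T}\phi_2$ with $T\ge1$, where the truth values of $\phi_1$ and $\phi_2$ are constant on cells. Let $Q^1$ consist of the cells where $\phi_2$ holds, $Q^0$ of those where neither formula holds, and $Q^?$ of the remaining, undecided, cells. We assume $Q^?\neq\emptyset$, since otherwise there is nothing to prove. The estimator can put mass outside $\mathcal S$, so we add $\R^d\setminus\mathcal S$ to $Q^0$ as an extra cell, not counted in $n_Q$. Define
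\[
\cA=\bigcup_{q\notin Q^0}q,\qquad \cB=\bigcup_{q\in Q^?}q,\qquad \cL=\Vol(\cA).
\]
Thus $\cA$ is the specification set; using a larger set in $\cL$ only weakens the results. We assume that $\cA$ is bounded, $\cA\subseteq D_Y$ and $\cB\subseteq D_X$, and that the cells of $Q^?$ have $\|\cdot\|$-diameter at most $\delta$.

The NPE abstraction $\hat\Sigma_{ss}$ is the IMDP whose feasible set $\Theta_q^a$ consists of the distributions $\theta$ on the cells such that
\begin{equation}\label{eq:intervals}
\inf_{x\in q}\hat P_a(q'\mid x)\le\theta(q')\le\sup_{x\in q}\hat P_a(q'\mid x)\qquad\text{for every cell }q'.
\end{equation}
This set is nonempty, because it contains $\hat P_a(\cdot\mid x)$ for each $x\in q$.

To treat verification and synthesis together, let $U_k(q)\subseteq U$ be a nonempty set of actions allowed in cell $q$ when $k$ steps remain. The value functions $V_k$ and $\hat V_k$ equal $1$ on $Q^1$ and $0$ on $Q^0$. For $x\in q\in Q^?$, they start from $V_0(x)=\hat V_0(q)=0$ and satisfy
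\begin{equation}\label{eq:dp}
V_k(x)=\max_{a\in U_k(q)}\int V_{k-1}(y)f^a(y,x)\,dy,
\qquad
\hat V_k(q)=\max_{a\in U_k(q)}\,\max_{\theta\in\Theta_q^a}\sum_{q'}\theta(q')\hat V_{k-1}(q').
\end{equation}
For an initial state $x\in q$, we set $P(\Sigma_{ss}\models\psi)=V_T(x)$ and $P(\hat\Sigma_{ss}\models\psi)=\hat V_T(q)$.

If all actions are allowed, these are the optimal satisfaction probability and the quantity $\hat P^T_{up}(q)$ of \cite{ZS}. If each $U_k(q)$ is a singleton, they are the values of a given Markov strategy. In particular, restricting to the maximizing actions of the IMDP leaves $\hat V_T=\hat P^T_{up}$ unchanged, and makes $V_T$ the satisfaction probability of the system under the synthesized strategy.

\subsection{Problem Formulation}

Fix $Q$, $T$ and $\tau>0$, and let $B_L$ be an asymptotic upper bound on the LC. Theorem~4.3 of \cite{ZS} states that, with probability at least $1-2e^{-\tau}$,
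\begin{equation}\label{eq:goal}
\bigl|P(\Sigma_{ss}\models\psi)-P(\hat\Sigma_{ss}\models\psi)\bigr|\lesssim T\delta B_L\cL+Tn_Q\bar\epsilon_p^{\,*}.
\end{equation}
To leading order, $\bar\epsilon_p^{\,*}$ is the maximum of
\begin{equation}\label{eq:radius}
c\sqrt{\frac{\tau_n}{nh^{2d}}}\int_{q'}\sqrt{f^a(y,x)}\,dy+\frac{h^2}{2}\int_{q'}|\Delta f^a(y,x)|\,dy
\end{equation}
over actions $a$, cells $q'$, and points $x$ in a net of mesh at most $n^{-2}$ in the source cells. Here $c>0$ is a constant, $\Delta$ is the Laplacian in all $2d$ variables, and $\tau_n-\tau\asymp\log n$ accounts for the size of the net.

The sign $\lesssim$ discards higher-order terms as $h\to0$ and $nh^{2d}\to\infty$. For us it will only mean that $\bar\epsilon_p^{\,*}$ may be replaced by $(1+o(1))\bar\epsilon_p^{\,*}+o(h^2)$. The bandwidth $h\asymp n^{-1/(6+2d)}$ gives the rate $O(n^{-1/(3+d)})$.

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Main Problem.} Prove \eqref{eq:goal} and its rate without coverings, without hypotheses on the random estimation error, and without an intermediate abstraction.}}
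\end{center}

\section{Main Results}\label{sec:main}

In this section we bound $\hat P_a(A\mid x)-P_a(A\mid x)$ uniformly in $x$. This is the only statistical input to the closeness guarantee.

\subsection{Preparation of the Main Results}

\begin{assumption}\label{ass:basic}
{\normalfont(a)} $L<\infty$, and there is a constant $C_f$ with $f^a(y,x)\le C_f$ for all $a$, $y$ and $x\in D_X$.
{\normalfont(b)} There is $\gamma>0$ with $\Prb(x+hZ\in D_X)\ge\gamma$ for all $x\in\cB$ and $0<h\le1$.
\end{assumption}

Assumption~\ref{ass:basic} is in force from now on. The next assumption is used only where stated.

\begin{assumption}\label{ass:smooth}
The closure of $\cA\times\cB$ lies in an open subset of $\R^{2d}$, contained in $\R^d\times D_X$, on which every $f^a$ is twice continuously differentiable.
\end{assumption}

\begin{remark}
Part (a) consists of the finite LC and the density bound of \cite{ZS}, whose successor samples lie in $D_Y$. Part (b) excludes cusps. It holds for every convex $D_X$, because then $x+Z\in D_X$ implies $x+hZ\in D_X$. Both (b) and Assumption~\ref{ass:smooth} are implicit in \cite[Lemma~3.3]{ZS}, which expands the sampling density and $f^a$ in Taylor series around each point. The running example satisfies Assumption~\ref{ass:basic} with $D_X=[0,1]^d$, and both assumptions if $D_X$ is a box containing $[0,1]^d$ in its interior.
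\end{remark}

\begin{theorem}[\textbf{McDiarmid's Inequality} \cite{McD}]\label{thm:mcd}
Let $S$ be a measurable function of $n$ independent random variables that changes by at most $1/n$ when any one of them is changed. Then $\Prb\bigl(S>\E S+\sqrt{\tau/(2n)}\bigr)\le e^{-\tau}$ for all $\tau>0$.
\end{theorem}

Fix an action $a$. For a Borel set $A$, put $\varphi_A(y)=\Prb(y+hZ'\in A)\in[0,1]$ and
\[
\hat N_A(x)=\frac1n\sum_{j=1}^nK_h(x-X_j)\varphi_A(Y_j),\qquad N_A(x)=\E\hat N_A(x).
\]
Integrating \eqref{eq:est} over $A$ gives $\hat P_a(A\mid x)=\hat N_A(x)/\hat N_{\R^d}(x)$. Its deterministic counterpart is $\tilde P_a(A\mid x)=N_A(x)/N_{\R^d}(x)$. Since $K_h(x-\cdot)$ is the density of $x+hZ$, and $Z'$ is symmetric,
\begin{equation}\label{eq:smoothed}
N_{\R^d}(x)=\frac{\Prb(x+hZ\in D_X)}{\Vol(D_X)},
\qquad
\tilde P_a(A\mid x)=\E\bigl[P_a(A+hZ'\mid x+hZ)\bigm| x+hZ\in D_X\bigr].
\end{equation}
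The next two lemmas control the random error and the smoothing error.

\begin{lemma}\label{lem:fourier}
For every Borel set $A$ and $\tau>0$, with probability at least $1-e^{-\tau}$,
\[
\sup_{x\in\R^d}|\hat N_A(x)-N_A(x)|\le K_h(0)\,\frac{1+\sqrt{\tau/2}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $S$ be the supremum divided by $K_h(0)$. We have $K_h(u)=K_h(0)\int e^{\mathrm i\omega\cdot u}\mu(d\omega)$, where $\mu$ is the Gaussian distribution $\mathcal N(0,h^{-2}I)$. Put $\xi_j(\omega)=e^{-\mathrm i\omega\cdot X_j}\varphi_A(Y_j)$. Then
\[
S=\sup_x\biggl|\int e^{\mathrm i\omega\cdot x}\,\frac1n\sum_{j=1}^n(\xi_j-\E\xi_j)\,d\mu\biggr|
\le\int\biggl|\frac1n\sum_{j=1}^n(\xi_j-\E\xi_j)\biggr|\,d\mu .
\]
For each $\omega$ the $\xi_j$ are independent and $|\xi_j|\le1$, so the last integrand has mean square at most $1/n$. Hence $\E S\le n^{-1/2}$. Each term $K_h(x-X_j)\varphi_A(Y_j)$ lies in $[0,K_h(0)]$, so changing one pair changes $S$ by at most $1/n$. Now apply Theorem~\ref{thm:mcd}.
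\end{proof}

\begin{lemma}\label{lem:bias}
For a Borel set $A\subseteq\cA$, let $b_h(A)=\max_a\sup_{x\in\cB}|\tilde P_a(A\mid x)-P_a(A\mid x)|$. Then $b_h(A)\to0$ as $h\to0$. Under Assumption~\ref{ass:smooth},
\begin{equation}\label{eq:bias}
b_h(A)\le\frac{h^2}{2}\max_a\sup_{x\in\cB}\int_A|\Delta f^a(y,x)|\,dy+o(h^2).
\end{equation}
\end{lemma}

\begin{proof}
For $x\in\cB$ and $x+u\in D_X$, put
\[
g(v,u)=P_a(A+v\mid x+u)=\int_Af^a(y+v,x+u)\,dy\in[0,1].
\]
Passing through $g(0,u)$ gives $|g(v,u)-g(0,0)|\le C_f\Vol((A+v)\triangle A)+L\Vol(A)\|u\|$. The conditioning event in \eqref{eq:smoothed} has probability at least $\gamma$, so
\[
b_h(A)\le\gamma^{-1}\bigl(C_f\,\E\Vol((A+hZ')\triangle A)+hL\Vol(A)\,\E\|Z\|\bigr).
\]
This tends to zero by continuity of translations in $L^1$ and bounded convergence.

Under Assumption~\ref{ass:smooth}, there is a ball about $0\in\R^{2d}$, independent of $x\in\cB$, on which $x+u\in D_X$ and the second derivatives of $g$ are bounded and equicontinuous, uniformly in $x$. The vector $h(Z',Z)$ misses this ball with probability $o(h^2)$. Since $0\le g\le1$, conditioning on the ball instead changes \eqref{eq:smoothed} by $o(h^2)$. Expand $g$ to second order at $0$. By symmetry, the linear and mixed terms have conditional mean zero. Each squared coordinate has mean $h^2+o(h^2)$, and the remainder has mean $o(h^2)$. Therefore, uniformly in $x\in\cB$,
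\[
\tilde P_a(A\mid x)-P_a(A\mid x)=\frac{h^2}{2}\int_A\Delta f^a(y,x)\,dy+o(h^2).\qedhere
\]
\end{proof}

\subsection{Uniform Convergence of Transition Probabilities}

\begin{theorem}\label{thm:trans}
Fix an action $a$, a Borel set $A\subseteq\cA$ and $\tau>0$. With probability at least $1-2e^{-\tau}$, for all $x\in\cB$,
\[
|\hat P_a(A\mid x)-\tilde P_a(A\mid x)|\le s_n(\tau):=\frac{\Vol(D_X)\bigl(1+\sqrt{\tau/2}\bigr)}{\gamma\,(2\pi)^{d/2}\sqrt{nh^{2d}}},
\]
and hence $|\hat P_a(A\mid x)-P_a(A\mid x)|\le s_n(\tau)+b_h(A)$.
\end{theorem}

\begin{proof}
Write $p=\hat P_a(A\mid x)\in[0,1]$ and suppress $x$. From $\hat N_A+\hat N_{A^c}=\hat N_{\R^d}$ we get $(1-p)\hat N_A=p\hat N_{A^c}$, and so
\[
N_{\R^d}\bigl(p-\tilde P_a(A\mid x)\bigr)=pN_{A^c}-(1-p)N_A=(1-p)(\hat N_A-N_A)-p(\hat N_{A^c}-N_{A^c}).
\]
The right-hand side is at most the larger of the two deviations in absolute value. Apply Lemma~\ref{lem:fourier} to $A$ and to $A^c$, and divide by $N_{\R^d}\ge\gamma/\Vol(D_X)$.
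\end{proof}

\section{Closeness Guarantees for the IMDP Abstraction}\label{sec:imdp}

The passage from transition probabilities to satisfaction probabilities is deterministic.

\begin{lemma}\label{lem:induction}
Suppose that $|\hat P_a(q'\mid x)-P_a(q'\mid x)|\le\epsilon$ for all $a\in U$, $x\in\cB$ and $q'\notin Q^0$. Then, for every cell $q$ and $x\in q$,
\[
|V_T(x)-\hat V_T(q)|\le\delta L_*\bigl(T\cL-\Vol(\cB)\bigr)+Tn_Q\epsilon .
\]
\end{lemma}

\begin{proof}
Let $x,x'\in q\in Q^?$ and $q'\notin Q^0$. The triangle inequality through $P_a(q'\mid x')$ gives
\[
|\hat P_a(q'\mid x')-P_a(q'\mid x)|\le\delta L\Vol(q')+\epsilon .
\]
The triangle inequality through $\hat P_a(q'\mid x)$ gives the same bound with $\hat L$. Since $x'\in q$ is arbitrary, \eqref{eq:intervals} yields
\begin{equation}\label{eq:row}
|\theta(q')-P_a(q'\mid x)|\le\delta L_*\Vol(q')+\epsilon\qquad\text{for every }\theta\in\Theta_q^a .
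\end{equation}
Let $e_k=\max_q\sup_{x\in q}|V_k(x)-\hat V_k(q)|$. Only undecided cells contribute, and $e_0=0$. The function $\hat V_{k-1}$ takes values in $[0,1]$ and vanishes on $Q^0$. So for $x\in q\in Q^?$, every action $a$ and every $\theta\in\Theta^a_q$,
\begin{align*}
\biggl|\int V_{k-1}(y)f^a(y,x)\,dy-\sum_{q'}\theta(q')\hat V_{k-1}(q')\biggr|
&\le e_{k-1}+\sum_{q'\notin Q^0}|P_a(q'\mid x)-\theta(q')|\,\hat V_{k-1}(q')\\
&\le e_{k-1}+n_Q\epsilon+\delta L_*\sum_{q'\notin Q^0}\Vol(q')\hat V_{k-1}(q').
\end{align*}
The last line does not depend on $x$, $a$ or $\theta$, so by \eqref{eq:dp} it bounds $e_k$. The sum in it is at most $\cL$, and it equals $\cL-\Vol(\cB)$ when $k=1$. Adding these inequalities for $k=1,\dots,T$ proves the lemma.
\end{proof}

\begin{theorem}[\textbf{Closeness Guarantee}]\label{thm:main}
Let Assumption~\ref{ass:basic} hold. For $n\ge1$, $0<h\le1$ and $\tau>0$, put
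\[
\epsilon_n=s_n\bigl(\tau+\log(n_Q|U|)\bigr)+\max_{q'\notin Q^0}b_h(q').
\]
With probability at least $1-2e^{-\tau}$, simultaneously for all horizons, initial states and choices of the sets $U_k(q)$,
\begin{equation}\label{eq:main}
\bigl|P(\Sigma_{ss}\models\psi)-P(\hat\Sigma_{ss}\models\psi)\bigr|\le\delta L_*\bigl(T\cL-\Vol(\cB)\bigr)+Tn_Q\epsilon_n .
\end{equation}
Now fix $Q$, $T$ and $\tau$, and let $h\to0$ and $nh^{2d}\to\infty$. Then $\epsilon_n\to0$, and \eqref{eq:goal} holds in each of the following cases.
\begin{enumerate}
\item[{\normalfont(a)}] Assumption~\ref{ass:smooth} holds and $B_L\ge L_*$. In this case $\epsilon_n\lesssim\bar\epsilon_p^{\,*}$, and $\epsilon_n=O(n^{-1/(3+d)})$ for $h\asymp n^{-1/(6+2d)}$.
\item[{\normalfont(b)}] $B_L\ge L_*-o(1)$ and $B_L$ is bounded away from zero. In this case the right-hand side of \eqref{eq:main} is at most $T\delta B_L\cL$ for all large $n$.
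\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:trans}, with parameter $\tau+\log(n_Q|U|)$, to the at most $n_Q|U|$ pairs $(a,q')$ with $q'\notin Q^0$. With probability at least $1-2e^{-\tau}$ all these bounds hold, and then Lemma~\ref{lem:induction} gives \eqref{eq:main}. Lemma~\ref{lem:bias} and the formula for $s_n$ give $\epsilon_n\to0$.

(a) The first term of $\epsilon_n$ is $O((nh^{2d})^{-1/2})$. This is $o(\bar\epsilon_p^{\,*})$, because $\tau_n\to\infty$ in \eqref{eq:radius} and a most likely cell $q'$ has $\int_{q'}\sqrt{f^a}\,dy\ge1/(n_Q\sqrt{C_f})$. By \eqref{eq:bias} and the uniform continuity of $\Delta f^a$ on $\cA\times\cB$, the second term of $\epsilon_n$ is at most the maximum of the second term of \eqref{eq:radius}, plus $o(h^2)$. Thus $\epsilon_n\lesssim\bar\epsilon_p^{\,*}$. For $h\asymp n^{-1/(6+2d)}$, the two terms of $\epsilon_n$ are $O(h^3)$ and $O(h^2)=O(n^{-1/(3+d)})$.

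(b) The right-hand side of \eqref{eq:main} is at most $T\delta B_L\cL-\delta B_L\Vol(\cB)+o(1)$, and $\delta\Vol(\cB)>0$.
\end{proof}

The event in the theorem does not depend on the strategy, so it covers the strategy synthesized from the same data. Case (a) recovers the constants and the rate of \cite{ZS}. Case (b) shows that \eqref{eq:goal} also holds up to the boundary whenever $L>0$ and $B_L$ is an asymptotic upper bound on $L$. There the slack in the first step of the induction absorbs the statistical error, from a sample size that depends on $Q$ and $T$. In the running example, (b) applies when we sample on $[0,1]^d$ itself, and (a) when we sample on a larger box.

\begin{remark}
Since \eqref{eq:row} holds for every feasible $\theta$, the theorem remains true for the pessimistic recursion, with $\min_\theta$ in \eqref{eq:dp}. For a strategy that depends on the path of visited cells, carry that path as an extra argument of $V_k$ and $\hat V_k$. The proof is unchanged.
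\end{remark}

\begin{remark}
Algorithm~1 of \cite{ZS} averages LC estimates from $m$ further data sets. For convex $D_X$ and the $\ell^1$ norm, its output (maximized over actions) bounds the LC of the average of the $m$ estimated densities. Replace $\tau$ by $\tau+\log(m+1)$, so that Theorem~\ref{thm:trans} applies to all data sets at once. The triangle inequality through this average then gives \eqref{eq:row}, and hence \eqref{eq:main}, with that output in place of $L_*$ and $3\epsilon_n$ in place of $\epsilon_n$. The partition may also be selected after seeing the data, from a fixed list $Q_1,Q_2,\dots$, if $\tau$ is increased by $i\log2$ for $Q_i$.
\end{remark}

\section{Case Studies}\label{sec:cases}

The following examples are not part of the proof. They show that the conditions in Theorem~\ref{thm:main} reflect the familiar boundary bias of kernel estimators \cite{FG}. Both have one action, $d=1$, $D_X=D_Y=[0,1]$ and $h=n^{-1/8}$. Thus $s_n(\tau)=O(h^3)$, and the rate in question is $h^2=n^{-1/4}$.

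\begin{example}
Let $x(k+1)=x(k)+w(k)$ with standard Gaussian noise, let $\cB=[0,\frac12]$, and let the target be $A=(\frac12,1]$. At $x=0$, the variable $Z$ in \eqref{eq:smoothed} is conditioned to lie in $[0,1/h]$, so its mean tends to $\sqrt{2/\pi}$. The derivative of $P(A\mid x)$ at $0$ is $K_1(\frac12)-K_1(1)>0$. Hence
\[
\tilde P(A\mid0)-P(A\mid0)=\sqrt{2/\pi}\,\bigl(K_1(\tfrac12)-K_1(1)\bigr)h+o(h).
\]
By Theorem~\ref{thm:trans}, the error of $\hat P(A\mid0)$ is of order $n^{-1/8}$ with high probability. So the rate $n^{-1/4}$ for transition probabilities is an interior statement. Inequality \eqref{eq:goal} nevertheless holds for this system, by case (b).
\end{example}

\begin{example}
Let the next state be uniform on $\mathcal S=[0,1]$, whatever the current state. The density is constant on $D_Y\times D_X$, and $L=0$. Take the target cell $A=[0,\frac12]$, the undecided cell $q=(\frac12,1]$, and $T=1$. The true satisfaction probability from $q$ is $\frac12$, while
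\[
\tilde P(A\mid x)=\tfrac12-\Prb(Y_1+hZ'<0)=\tfrac12-\frac{h}{\sqrt{2\pi}}+o(h).
\]
By Theorem~\ref{thm:trans}, $\hat V_1(q)\le\frac12-h/\sqrt{2\pi}+o(h)$ with high probability. With $B_L=0$, however, the right-hand side of \eqref{eq:goal} is $o(h^2)$. So \eqref{eq:goal} can fail when neither (a) nor (b) holds.
\end{example}

\section{Conclusions}\label{sec:concl}

We derived the closeness guarantee of \cite{ZS} from one concentration bound, one smoothing estimate and one induction. The argument gives a finite-sample inequality in which the estimated LC may replace the true one. We do not claim that the statistical rate is optimal. A natural next step is to treat boundary-corrected estimators, for which the transition probabilities may keep their interior rate on the whole domain.

\end{document}
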